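# Going Beyond Completeness: Efficient Neural Function Approximation for Most Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2021) proved that an MDP whose value functions are two-layer ReLU networks can be solved efficiently with a generative model. For stochastic transitions they need policy completeness, Bellman completeness, or an optimality gap. We show that for most weights none of these is needed. Fix any transition kernel, and suppose only that $Q^*$ is a two-layer ReLU network with slightly perturbed weights. If the feature image contains a ball and is convex, our algorithm finds an $\epsilon$-optimal policy in polynomial time from $\mathrm{poly}/\epsilon^2$ samples, for arbitrary action sets. With polynomially many actions, convexity can be dropped. The same method handles polynomial activations with stochastic transitions. Some weights must be excluded, since the worst case is exponentially hard even for one neuron.

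## 1 Introduction

The basic assumption of value-based deep reinforcement learning (RL) is *realizability*: the optimal Q-function is a network of the chosen architecture. Realizability says nothing about the other functions that a learner meets, such as the Bellman backup of an inexact estimate. An error at one time step can therefore be multiplied at the preceding step, and the total can be exponential in the horizon [WAS21].

Huang, Huang, Kakade, Lee, Lei, Wang and Yang [HHK+21] obtained efficient algorithms for two-layer ReLU networks by excluding this effect. Their main theorems require the class to contain the Q-function of every policy, or to be closed under Bellman backups. Under realizability alone they need a deterministic system or a positive gap. Completeness and determinism restrict the dynamics, and the gap is zero whenever $Q^*(s,\cdot)$ is continuous and nonconstant on a connected action set. This leads to our question:

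> *Does neural realizability suffice for efficient RL under arbitrary stochastic dynamics?*

We show that the answer is no for the worst weights and yes for most weights. Once the dynamics are fixed, each sequence of networks is the optimal Q-function for exactly one mean reward function. The realizable MDPs with those dynamics are therefore indexed by the weights. Our algorithm does not know the dynamics, and it succeeds on all but a small fraction of the weights in any cube of inverse-polynomial side.

### 1.1 Summary of our results

Table 1 compares the guarantees for width $k\le d$, where $d$ is the feature dimension and $H$ is the horizon.

**Table 1.** Samples needed for an $\epsilon$-optimal policy.

| Activation | Transitions | Condition besides realizability | Weights | Samples | Result |
|---|---|---|---|---|---|
| ReLU | deterministic | none | well conditioned | $\mathrm{poly}\cdot\exp(k)$ | [HHK+21, Thm. 3.4] |
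| ReLU | stochastic | completeness | well conditioned | $\mathrm{poly}/\epsilon^2$ | [HHK+21, Thms. 3.5, 3.6] |
| ReLU | stochastic | gap | well conditioned | $\mathrm{poly}/\mathrm{gap}^2$ | [HHK+21, Thm. 3.8] |
| ReLU | **stochastic** | **none** | most | $\mathrm{poly}/\epsilon^2$ | **Theorem 3.1** |
| $z^p$ | deterministic | none | all | $O(dkH)$ | [HHK+21, Thms. 4.7, 4.8] |
| $z^p$ | **stochastic** | **none** | most | $\mathrm{poly}_p/\epsilon^2$ | **Theorem 4.1** |

Three comments on the table are in order.

- "Most" is meant in the sense of smoothed analysis (Definition 2.2) or of volume (Corollary 3.2). By Theorem 5.1, covering all well-conditioned weights costs $2^{\Omega(\min(d,H))}$ samples.
- Like [HHK+21], we assume that the feature image contains a ball. Theorem 3.1 also needs a convex image or a finite action set.
- Our bounds are polynomial in the inverse failure probability, whereas the ReLU bounds of [HHK+21] are logarithmic in it. We have not optimized the exponents.

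### 1.2 Related Work

**Realizability alone.** Planning with a linear $Q^*$ is exponentially hard in the worst case [WAS21, WSG22]. Positive results use determinism [WVR13], a gap [DKWY20], or coverability of the dynamics [MFR24]. We know of no published polynomial bound for neural $Q^*$ in the simulator model with arbitrary dynamics and no gap.

**Second-order stability.** Curvature [DW24] and regularization [GDM+19, FMR25] can make the effect of an estimation error quadratic. Section 3.1 shows that this mechanism is unavailable for ReLU networks, even after perturbation.

**Neural value functions.** Barron-space analyses [LHE21] assume closure under backups together with coverage. Uniform recovery is studied in [DM23] and ReLU bandits in [XBGB24]. Neither of these involves error propagation across time steps.

**Tools.** Smoothed analysis is due to [ST04]. The stability of on-policy least squares goes back to [TVR97], and acting greedily for perturbed weights appears in [OVRW16]. We use the shifted-cube argument of [KV05], the gradient identity of [FKM05], and Blackwell's approachability argument [Bla56]. Our rough recovery steps follow [MSDH19, CKM21] and [BCMV14].

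## 2 Preliminaries

An episodic MDP has states $\mathcal S$, actions $\mathcal A$, kernels $P_h$ and mean rewards $r_h$ for $h\in[H]$. Its optimal values satisfy $Q_h^*=r_h+P_hV^*_{h+1}$ and $V_h^*(s)=\max_aQ^*_h(s,a)$, with $V^*_{H+1}=0$. A deterministic policy is $\epsilon$-optimal if its value at the initial state is within $\epsilon$ of $V_1^*$.

A simulator call at $(h,s,a)$ returns $s'\sim P_h(\cdot\mid s,a)$ and an independent reward with mean $r_h(s,a)$ and variance at most $\vartheta^2$. The law of the reward is determined by $(h,s,a)$ and its mean. The case $\vartheta=0$ is allowed. In online RL, the learner can only run episodes from the initial state.

### 2.1 Function approximation

For signs $v\in\{\pm1\}^k$ and a matrix $W\in\mathbb R^{k\times d}$ with rows $w_i$, where $k\le d$, put

$$f_W(x)=\sum_{i=1}^kv_i\,\sigma(w_i\cdot x),\qquad V_W(s)=\max_af_W(\phi(s,a)).$$

We suppress the signs in the notation and assume that the maxima are attained.

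**Assumption 2.1 (Features).** The image $X$ of the known feature map $\phi$ satisfies $c_\phi\mathbb B\subseteq X\subseteq\mathbb B$, where $\mathbb B$ is the unit ball and $c_\phi>0$.

This is the assumption of [HHK+21] after rescaling. We use the same two oracles as their algorithms. One returns a fixed pair $(s,a)$ with a prescribed feature $x\in X$. The other returns a fixed greedy action for a given state and network function. Oracle calls and real arithmetic have unit cost.

**Definition 2.2 (Smoothed instance).** An adversary fixes $\phi$, the kernels, the reward noise, the signs $v_h$, and matrices $W_h^\circ$ with $\|W_h^\circ\|\le B$. Then $W_h=W_h^\circ+\tau G_h$, where the $G_h$ are independent standard Gaussian matrices. The instance is the MDP with these kernels and $Q_h^*=f_{W_h}\circ\phi$. Equivalently,

$$r_h=f_{W_h}\circ\phi-P_hV_{W_{h+1}},\qquad V_{W_{H+1}}:=0.\tag{1}$$

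We take $\tau\le1\le B$. The learner knows $k,B,\tau,\vartheta,c_\phi$, but not the kernels, rewards, signs or centers. Equation (1) is just the Bellman optimality equation, so $\tau=0$ gives every realizable MDP with bounded weights.

**Notation.** We identify $k\times d$ matrices with $\mathbb R^D$, where $D=dk$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $s_k(W)$ is the smallest singular value, and $W^+$ is the pseudoinverse. "Polynomial" means polynomial in $d,H,B,\vartheta,1/c_\phi,1/\tau$ and $1/t$, where $t$ is the failure probability.

## 3 Neural Network Function Approximation

In this section $\sigma(z)=\max(z,0)$.

### 3.1 Warmup: What perturbation does not repair

One might hope that perturbation makes the greedy policy so stable that weight errors cost only second order. This is false. Take $v=(1,-1)$, $w_1=(2,1)$, $w_2=(0,2)$, and $\phi(s,a)=(1,a)/\sqrt2$ for $a\in[-1,1]$. Then $f_W=(2-|a|)/\sqrt2$.

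For every nearby $W$, the best action lies on the kink of the second unit. An error $\zeta$ in the first entry of $w_2$ thus costs $\Theta(\zeta)$, so roll-outs have first-order bias. If the actions are restricted to a grid of spacing $\zeta$, the derivative of $V_W(s)$ in that entry jumps back and forth at scale $\zeta$. Hence $V_W(s)$ cannot be linearized at a scale chosen in advance either.

We therefore accept first-order errors and prevent them from growing.

### 3.2 Realizable $Q^*$ with stochastic transitions

For each level the algorithm builds an *anchor*, which is a network $\bar W$ within a small distance $\rho$ of the truth. A feature $x\in X$ is *safe* if $|\bar w_i\cdot x|\ge\rho\|x\|$ for all $i$. At a safe feature,

$$f_W(x)=\langle W,\psi(x)\rangle\qquad\text{whenever }\|W-\bar W\|<\rho,$$

where $\psi(x)$ has rows $v_i\mathbf 1[\bar w_i\cdot x>0]\,x^\top$.

Appendix A supplies the numerical parameters and three ingredients:

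- a list of safe *base points* whose vectors $\psi(x)$ span $\mathbb R^D$;
- a map $\mathrm{Move}(x,\Gamma)$ that pushes $x$ off nearby kinks, to the sides favored by a direction $\Gamma\in\mathbb R^D$;
- a routine Recover that roughly estimates a network from approximate values.

Let $\mathcal U$ be the uniform distribution on $[-\rho/(2\sqrt D),\,\rho/(2\sqrt D)]^D$.

**Algorithm 1: Probe$(s)$, for a given anchor.**

1. Draw $\xi\sim\mathcal U$. Set $W=\bar W+\xi$ and $\Gamma_0=0$.
2. For $j=1,\dots,T$:
   - Draw $U_j$ uniformly from the unit ball of $\mathbb R^D$ and $Z_j$ uniformly from the unit sphere.
   - Set $g_j=(D/\iota)\,(V_{W+\iota Z_j}(s)-V_W(s))\,Z_j$.
   - Let $x$ be the feature of the greedy action at $s$ for $W+\iota U_j$.
   - Set $x_j=\mathrm{Move}(x,\Gamma_{j-1})$ and $\Gamma_j=\Gamma_{j-1}+g_j-\psi(x_j)$.
3. Return $x_j$ for a uniformly random $j\in[T]$.

**Algorithm 2: Refine$(h_0,\zeta)$, given anchors at levels $h\ge h_0$.**

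1. For $h=h_0,\dots,H$:
   - Let the multiset $\mathcal D_h$ contain $n$ copies of each base point of level $h$.
   - If $h>h_0$, add $x^+=\mathrm{Probe}(s_x)$ for each $x\in\mathcal D_{h-1}$, using the anchor of level $h$.
   - Query the simulator once at each $x\in\mathcal D_h$, obtaining $(R_x,s_x)$.
2. For $h=H,\dots,h_0$:
   - Set $y_x=R_x+V_{\hat W_{h+1}}(s_x)$, with $V_{\hat W_{H+1}}=0$.
   - Starting from $\bar W_h$, repeat $W\leftarrow W+\mathsf{LS}_h(y-f_W)$ for $J$ steps to obtain $\hat W_h$. Here $\mathsf{LS}_h$ is least-squares regression on $\psi_h(x)$ over $\mathcal D_h$.

**Algorithm 3: Learning realizable $Q^*$.**

1. For $h=H,\dots,1$:
   - If $h<H$, compute $\hat W_{h+1}$ by Refine$(h+1,\zeta_0)$.
   - Run Recover, answering each request with an average of samples $R+V_{\hat W_{h+1}}(s')$ from level $h$. Call the output $W_h'$.
   - Set $\bar W_h=W_h'-\xi_h'$ for a fresh $\xi_h'\sim\mathcal U$.
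2. Run Refine$(1,\zeta_\epsilon)$ and return the greedy policy of its output.

All calls use fresh samples.

**Theorem 3.1.** *Consider a smoothed instance satisfying Assumption 2.1. Suppose that either (a) $X$ is convex, or (b) $\mathcal A$ is finite. For $\epsilon,t\in(0,1)$, Algorithm 3 makes*

$$\epsilon^{-2}\cdot\mathrm{poly}(d,H,B,\vartheta,1/c_\phi,1/\tau,1/t)$$

*simulator calls and runs in time polynomial in the same quantities and $1/\epsilon$. In case (b) the polynomials also depend on $|\mathcal A|$. With probability at least $1-t$ over the perturbation and the run,*

$$\max_h\,\sup_{s,a}\big|f_{\hat W_h}(\phi(s,a))-Q_h^*(s,a)\big|\le\frac{\epsilon}{2H},$$

*and the returned policy is $\epsilon$-optimal from every state.*

**Corollary 3.2.** *Fix $\phi$ as in Theorem 3.1 and any kernels. Fix a cube of side $\ell\le1$ in $\mathbb R^{HD}$ on which every $\|W_h\|\le B$. For all but a $t$-fraction of the weights in the cube, the algorithm returns an $\epsilon$-optimal policy with probability at least $1-t$. Its cost is as in Theorem 3.1, with $1/\ell$ in place of $1/\tau$.*

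The proofs are in Appendix A. The main idea is as follows. Given the anchors, the true weights are nearly independent and uniform on small cubes. Regression at safe features commutes with translation of the weights. So the error $\Delta$ that level $h$ inherits from later levels is independent of $W_h$, and we may average over $W_h$ with $\Delta$ fixed. Up to small terms, this gives

$$\mathbb E\big(V_{W+\Delta}(s)-V_W(s)\big)^2\ \le\ \mathbb E\langle\nabla V_W(s),\Delta\rangle^2\ \le\ \mathbb E\langle\psi(\mathrm{Probe}(s)),\Delta\rangle^2 .$$

The right side is the norm in which least squares does not expand errors. Thus Refine reaches any accuracy from anchors of a fixed accuracy, and no parameter has to shrink from one level to the next.

**Remark 3.3.** The guarantees of [HHK+21] can be kept as well. Run their algorithms alongside Algorithm 3, evaluate each output by $\mathrm{poly}/\epsilon^2$ roll-outs, and return the best policy.

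## 4 Polynomial Realizability

For polynomial families, [HHK+21] assume deterministic transitions and leave the stochastic case open. We settle the smoothed version of this question for monomial activations.

**Theorem 4.1.** *Let $\sigma(z)=z^p$ for a fixed integer $p\ge3$. The conclusion of Theorem 3.1 holds under Assumption 2.1 alone, with polynomials depending on $p$. It also holds in online RL, counting episodes, if $c_\phi\mathbb B\subseteq\phi(s,\mathcal A)$ for every $s$ and the learner can select an action with a prescribed feature in this ball.*

The online condition is a quantitative form of the positive-measure condition in [HHK+21, Theorem 4.8]. Unlike their noiseless bound, ours is not linear in $dk$. The proof is in Appendix B.

## 5 Necessity of Generic Weights

The next theorem adapts the geometric scaling and nearly orthogonal vectors of [WAS21] to the hypotheses of Theorem 3.1(a).

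**Theorem 5.1.** *For all large $d$ and $H$, there are a feature map with $X=\mathbb B$, known kernels, and reward noise with $\vartheta\le1$ for which the following holds. Suppose an algorithm finds a $1/4$-optimal policy with probability at least $1/2$ whenever every $Q_h^*$ is a single ReLU with $1\le\|w_h\|\le2$. Then it needs $2^{\Omega(\min(d,H))}$ simulator calls.*

The construction is in Appendix C.

## 6 Conclusions

For two-layer networks, completeness can be replaced by a small perturbation of the weights, with no restriction on the dynamics. The proof allows first-order errors in the value function and shows that they do not compound. We do not know whether convexity of the feature image can be removed for ReLU networks with infinitely many actions. Widths above $d$ and discounted problems also remain open.

## A Omitted Proofs in Section 3

### A.1 Parameters and anchors

Set

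$$\delta=\frac t{8H},\qquad\bar B=B+\tau\sqrt{D/\delta},\qquad\mu=\frac{\tau\delta}{k^{3/2}}.$$

An anchor is *regular* if $\|\bar W\|\le\bar B$ and $s_k(\bar W)\ge\mu$. The algorithm stops and fails if it produces an irregular anchor. For ReLU, put

$$L=\sqrt k,\qquad N=2D,\qquad\omega=\frac{c_\phi\mu}{4\sqrt k\,\bar B}.$$

Let $A_0=|\mathcal A|$ in case (b) and $A_0=1$ otherwise. Define

$$K=NH,\quad\gamma=\frac{\omega^2}{8KL^2H},\quad\rho=\frac{\gamma c_\phi\mu}{2kHA_0},\quad\bar\zeta=\frac{\gamma\rho}D,\quad\nu=\vartheta+L(\bar B+1).$$

A call to Refine with accuracy $\zeta\le\bar\zeta$ uses

$$n=\Big\lceil\frac{500H^3KL^4D\nu^2}{\omega^4\zeta^2\delta}\Big\rceil,\quad\iota=\frac\rho{4\sqrt n},\quad T=\Big\lceil\frac{9D^2}{\gamma^2}\Big\rceil,\quad J=\Big\lceil\log_2\frac\rho\iota\Big\rceil.$$

Samples from $\mathcal U$ have norm at most $\rho/2$. Comparing two cubes one coordinate at a time gives

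$$\mathrm{TV}(\mathcal U,\mathcal U+\Delta)\le D\|\Delta\|/\rho.\tag{2}$$

Let $\Theta$ be the open ball of radius $\rho$ about the anchor. In case (b), call a state *exceptional* if one of its actions has an unsafe feature. In case (a), no state is called exceptional.

**Lemma A.1.** *For a regular anchor, $\|\psi(x)\|\le L$ at safe features, and the following hold.*

- **(P1)** *For $x\in X$, the map $W\mapsto f_W(x)$ is $L$-Lipschitz on $\Theta$ and bounded there by $L(\bar B+1)$. For safe $x$, the map $W\mapsto f_W(x)-\langle W,\psi(x)\rangle$ is $L\gamma$-Lipschitz on $\Theta$.*
- **(P2)** *There are $N$ explicit safe base points in $c_\phi\mathbb B$ with $\sum\psi(x)\psi(x)^\top\succeq2\omega^2I$.*
- **(P3)** *There is an explicit map $\mathrm{Move}$ with safe values and the following property. If $s$ is not exceptional, $V_\cdot(s)$ is differentiable at $W\in\Theta$, and $x$ is a greedy feature for $W$ at $s$, then for all $\Gamma$,*
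$$\langle\nabla V_W(s),\Gamma\rangle\le\langle\psi(\mathrm{Move}(x,\Gamma)),\Gamma\rangle+2L\gamma\|\Gamma\|.$$

*Proof.* The bound on $\psi$ and the first part of (P1) follow from Cauchy–Schwarz. The second map in (P1) vanishes on $\Theta$.

For (P2), take the points

$$\frac{c_\phi\mu}{2\sqrt k}\bar W^+(2e_i-\mathbf 1)\pm\omega e_j,\qquad i\in[k],\ j\in[d].$$

Each has norm at most $3c_\phi/4$. Only unit $i$ is active there, and every preactivation has magnitude at least $c_\phi\mu/(4\sqrt k)\ge\rho$. The two points indexed by $(i,j)$ contribute at least $2\omega^2\Delta_{ij}^2$ to $\sum\langle\psi(x),\Delta\rangle^2$.

For (P3), let $\Psi(x,\lambda)$ be the matrix with rows $v_i\lambda_ix^\top$. If $\Delta$ is supported on row $i$, then for every real $u$,

$$V_{W+u\Delta}(s)-V_W(s)\ge v_i\big(\sigma(w_i\cdot x+u\Delta_i\cdot x)-\sigma(w_i\cdot x)\big).$$

So $\langle\nabla V_W(s),\Delta\rangle$ lies between the two one-sided derivatives of the right side at $u=0$. Each of these is $0$ or $v_i\Delta_i\cdot x$. It follows that $\nabla V_W(s)=\Psi(x,\lambda)$ for some $\lambda\in[0,1]^k$, with $\lambda_i=\mathbf 1[w_i\cdot x>0]$ whenever $w_i\cdot x\ne0$.

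In case (b), let Move return $x$ if $x$ is safe, and $0$ otherwise. At a non-exceptional state the gradient equals $\psi(x)$, so (P3) holds.

In case (a), define

$$b_i=\begin{cases}\mathbf 1[\bar w_i\cdot x>0]&\text{if }|\bar w_i\cdot x|\ge\rho\|x\|,\\ \mathbf 1[v_i\Gamma_i\cdot x>0]&\text{otherwise,}\end{cases}$$

where $\Gamma_i$ is row $i$ of $\Gamma$. Then $\langle\Psi(x,b),\Gamma\rangle\ge\langle\Psi(x,\lambda),\Gamma\rangle$. Let Move return

$$x'=(1-\gamma)x+\gamma\,\frac{c_\phi\mu}{\sqrt k}\bar W^+(2b-\mathbf 1).$$

This is a convex combination of $x$ and a point of $c_\phi\mathbb B$, so $x'\in X$. Moreover,

$$(2b_i-1)\,\bar w_i\cdot x'\ge-\rho+\gamma c_\phi\mu/\sqrt k\ge\rho.$$

Thus $x'$ is safe and $\psi(x')=\Psi(x',b)$. Since $\|x'-x\|\le2\gamma$, this matrix is within $2L\gamma$ of $\Psi(x,b)$. ∎

The next two subsections use the activation only through Lemma A.1.

### A.2 Maximization does not expand errors on average

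Let $\tilde V_W(s)=\mathbb E\,V_{W+\iota U}(s)$, with $U$ uniform in the unit ball. For $\|W-\bar W\|<3\rho/4$, this function is continuously differentiable, $L$-Lipschitz, and within $L\iota$ of $V_W(s)$. Rademacher's theorem and the divergence theorem give, as in [FKM05],

$$\nabla\tilde V_W(s)=\mathbb E\,\nabla V_{W+\iota U}(s)=\frac D\iota\,\mathbb E\big[(V_{W+\iota Z}(s)-V_W(s))Z\big],\tag{3}$$

where $Z$ is uniform on the unit sphere.

**Lemma A.2.** *If the anchor is regular, $s$ is not exceptional, and $\|\Delta\|\le\bar\zeta$, then*

$$\mathbb E_{\xi\sim\mathcal U}\big(\tilde V_{\bar W+\xi+\Delta}(s)-\tilde V_{\bar W+\xi}(s)\big)^2\le\mathbb E\langle\psi(\mathrm{Probe}(s)),\Delta\rangle^2+7L^2\gamma\|\Delta\|^2.$$

*Proof.* By Jensen's inequality, the left side is at most

$$\int_0^1\mathbb E_\xi\langle\nabla\tilde V_{\bar W+\xi+u\Delta}(s),\Delta\rangle^2\,du\le\mathbb E_\xi\langle\nabla\tilde V_{\bar W+\xi}(s),\Delta\rangle^2+L^2\gamma\|\Delta\|^2.\tag{4}$$

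The inequality uses (2) and the fact that the squared inner product lies in $[0,L^2\|\Delta\|^2]$.

Now condition on the matrix $W$ drawn by Probe, and put $g=\nabla\tilde V_W(s)$. By (3), $g_j$ has conditional mean $g$. By (3) and (P3),

$$\mathbb E\big[\langle g_j-\psi(x_j),\Gamma_{j-1}\rangle\mid\Gamma_{j-1}\big]\le2L\gamma\|\Gamma_{j-1}\|.$$

Also $\|g_j\|\le DL$ and $\|g_j-\psi(x_j)\|\le2DL$. Hence $a_j=(\mathbb E\|\Gamma_j\|^2)^{1/2}$ satisfies

$$a_j^2\le(a_{j-1}+2L\gamma)^2+4D^2L^2,$$

and induction gives $a_j\le2L\gamma j+2DL\sqrt j$.

Write $\bar\psi=T^{-1}\sum_j\psi(x_j)=T^{-1}\sum_jg_j-\Gamma_T/T$. The $g_j$ are independent, so

$$\mathbb E\|\bar\psi-g\|\le2L\gamma+3DL/\sqrt T\le3L\gamma.$$

Both $g$ and $\bar\psi$ have norm at most $L$. Therefore

$$\langle g,\Delta\rangle^2\le\mathbb E\langle\bar\psi,\Delta\rangle^2+6L^2\gamma\|\Delta\|^2\le\mathbb E\,\frac1T\sum_j\langle\psi(x_j),\Delta\rangle^2+6L^2\gamma\|\Delta\|^2.$$

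Average over $W$ and combine with (4). ∎

### A.3 Analysis of Refine

Let $\mathcal X$ be the event that, at some level, more than $\gamma Kn$ of the calls to Probe are at exceptional states.

**Proposition A.3.** *Fix regular anchors with the true signs at levels $h\ge h_0$. Suppose the true weights are $W_h=\bar W_h+\xi_h$, with independent $\xi_h\sim\mathcal U$. For $\zeta\le\bar\zeta$, the output of Refine$(h_0,\zeta)$ satisfies $\|\hat W_h-W_h\|\le\zeta$ for all $h\ge h_0$, except with probability $\delta+\Pr(\mathcal X)$.*

*Proof.* Note that $|\mathcal D_h|\le Kn$. For a vector $y$ indexed by $\mathcal D_h$ and for $\Delta\in\mathbb R^D$, put

$$|y|^2=\frac1n\sum_{x\in\mathcal D_h}y_x^2,\qquad\|\Delta\|_h^2=\frac1n\sum_{x\in\mathcal D_h}\langle\psi_h(x),\Delta\rangle^2.$$

Least squares is an orthogonal projection. Together with (P2), this gives

$$\omega\|\mathsf{LS}_hy\|\le\|\mathsf{LS}_hy\|_h\le|y|\le\sqrt K\max_x|y_x|.\tag{5}$$

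**Step 1: inherited error and fresh noise.** Write the labels as $y_x=f_{W_h}(x)+z_x+q_x$, where

$$z_x=V_{\hat W_{h+1}}(s_x)-V_{W_{h+1}}(s_x),\qquad q_x=R_x+V_{W_{h+1}}(s_x)-f_{W_h}(x).$$

Let $\alpha_h=\mathsf{LS}_hz$ and $\beta_h=\mathsf{LS}_hq$. Condition on the weights and on the pairs queried at level $h$. By (1), the $q_x$ are then independent and centered, with variance at most $\nu^2$. The projection has rank $D$, so

$$\mathbb E\|\beta_h\|^2\le b^2:=\frac{D\nu^2}{\omega^2n}.$$

Put $\eta=\sqrt KL\gamma/\omega\le1/8$, and suppose $\|\alpha_h\|,\|\beta_h\|\le\zeta/5$. If an iterate $W^{(j)}$ of the backward pass lies in $\Theta$, then (P1) and (5) give

$$\|W^{(j+1)}-W_h-\alpha_h-\beta_h\|\le\eta\|W^{(j)}-W_h\|.$$

The first iterate is $\bar W_h$, at distance at most $\rho/2$ from $W_h$. By induction all iterates stay in $\Theta$, and $\|W^{(j)}-W_h\|\le2\|\alpha_h+\beta_h\|+2^{-j}\rho$. After $J$ steps,

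$$\|\hat W_h-W_h-\alpha_h\|\le2\eta\|\alpha_h\|+2\|\beta_h\|+\iota.\tag{6}$$

**Step 2: independence.** Let $\mathcal G$ be generated by everything in the forward pass except the rewards. The forward pass never uses rewards, and the kernels are fixed. So $\mathcal G$ is independent of $(\xi_h)_h$.

Let $\mathcal F_h$ be generated by $\mathcal G$, the $\xi_j$ with $j>h$, and the rewards at levels $j>h$. By (1), rewards at level $j$ involve the weights only through $W_j$ and $W_{j+1}$. Hence $\xi_h$ is independent of $\mathcal F_h$. On the other hand, $\alpha_h$ is $\mathcal F_h$-measurable, and so are $\alpha_j$ and $\beta_j$ for $j>h$.

**Step 3: the design.** Let $M_h(s)=\mathbb E\,\psi_h(x)\psi_h(x)^\top$ for $x=\mathrm{Probe}(s)$. For $h>h_0$, consider

$$\frac1n\sum_{x\in\mathcal D_{h-1}}\big(M_h(s_x)-\psi_h(x^+)\psi_h(x^+)^\top\big).$$

Given the states $s_x$, the summands are independent and centered. The expected squared Frobenius norm of this matrix is therefore at most $KL^4/n$.

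Let $\mathcal E\in\mathcal G$ be the event that all these matrices have norm at most $\omega^2$ and that $\mathcal X$ does not occur. Then

$$\Pr(\mathcal E^c)\le\Pr(\mathcal X)+\frac{HKL^4}{n\omega^4}.$$

At an exceptional state, the left side of Lemma A.2 is at most $L^2\|\Delta\|^2$. So on $\mathcal E$, simultaneously for all $\|\Delta\|\le\bar\zeta$,

$$\begin{aligned}&\frac1n\sum_{x\in\mathcal D_{h-1}}\mathbb E_\xi\big(\tilde V_{\bar W_h+\xi+\Delta}(s_x)-\tilde V_{\bar W_h+\xi}(s_x)\big)^2\\&\qquad\le\frac1n\sum_{x\in\mathcal D_{h-1}}\langle\psi_h(x^+),\Delta\rangle^2+(\omega^2+8KL^2\gamma)\|\Delta\|^2\le\|\Delta\|_h^2.\end{aligned}\tag{7}$$

The last step holds because $8KL^2\gamma\le\omega^2$, while the base points contribute at least $2\omega^2\|\Delta\|^2$ to $\|\Delta\|_h^2$.

**Step 4: the recursion.** Let $I_h$ be the indicator that $\mathcal E$ holds and that $\|\alpha_j\|,\|\beta_j\|\le\zeta/5$ for all $j>h$. Put $E_h=(\mathbb E[I_h\|\alpha_h\|_h^2])^{1/2}$, so that $E_H=0$.

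If $I_{h-1}=1$, then (6) gives, for $x\in\mathcal D_{h-1}$,

$$|z_x|\le\big|\tilde V_{W_h+\alpha_h}(s_x)-\tilde V_{W_h}(s_x)\big|+L\big(2\eta\|\alpha_h\|+2\|\beta_h\|+3\iota\big).$$

For the first term, bound $I_{h-1}$ by the $\mathcal F_h$-measurable indicator $I_h\mathbf 1[\|\alpha_h\|\le\bar\zeta]$. By Step 2, we may condition on $\mathcal F_h$ and apply (7) with $\Delta=\alpha_h$. Using (5), Minkowski's inequality and $3\iota\le b$, we obtain

$$E_{h-1}\le E_h+\sqrt KL\Big(\frac{2\eta}\omega E_h+3b\Big)=\Big(1+\frac1{4H}\Big)E_h+3\sqrt KLb.$$

Hence $E_h\le4H\sqrt KLb$ for all $h$.

**Step 5: conclusion.** Suppose $\mathcal E$ holds and some $\alpha_h$ or $\beta_h$ has norm above $\zeta/5$. At the largest such $h$ we have $I_h=1$. By Chebyshev's inequality, the probability that this happens or that $\mathcal E$ fails is at most

$$\Pr(\mathcal X)+\frac{HKL^4}{n\omega^4}+\frac{25H}{\zeta^2}\Big(\frac{16H^2KL^2b^2}{\omega^2}+b^2\Big)\le\Pr(\mathcal X)+\delta.$$

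Otherwise (6) and $\iota\le\zeta/5$ give $\|\hat W_h-W_h\|\le\zeta$ at every level. ∎

### A.4 Neural network recovery

The next lemma is a robust form of the gradient-jump method of [MSDH19]; see also [CKM21]. Set $\zeta_1=\delta\rho/D$ and $\kappa=2(\bar B+1)/\mu$.

**Lemma A.4.** *There are polynomials $m$ and $1/\eta_1$, and a polynomial-time routine Recover that requests $m$ points of $c_\phi\mathbb B$, with the following guarantee. Suppose $\|W\|\le\bar B+1$ and $s_k(W)\ge\mu/2$. Except with probability $\delta$, if all answers are within $\eta_1$ of $f_W$, it returns the signs and a matrix within $\zeta_1$ of $W$, up to relabeling the units.*

*Proof.* Draw independent $g,g'\sim\mathcal N(0,I_d)$ and consider the curve $x(u)=g\cos u+g'\sin u$ on $[0,\pi]$. Almost surely it crosses each hyperplane $w_i^\perp$ exactly once. Put

$$\Xi=\sqrt{6d/\delta},\qquad m_0=\lceil10k^2\Xi^2\kappa/\delta\rceil,\qquad c=\frac{\delta}{3k(m_0+1)}.$$

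Each point $x_j=x(j\pi/m_0)$, for $0\le j\le m_0$, is standard Gaussian. We require three events, each costing probability at most $\delta/3$.

1. We have $\|g\|^2+\|g'\|^2\le\Xi^2$. This follows from Markov's inequality. If it fails, the routine stops.
2. Every $x_j$ is at distance more than $c$ from every hyperplane. This follows from a union bound.
3. No arc from $x_j$ to $x_{j+1}$ crosses two hyperplanes.

For the third event, note that under the first a double crossing puts $x_j$ within $\pi\Xi/m_0$ of both hyperplanes. The sine of the angle between two rows is at least $1/\kappa$, so the two signed distances have joint density at most $\kappa/(2\pi)$. A union bound gives probability at most $\pi k^2\Xi^2\kappa/m_0\le\delta/3$.

Request the points $x_j$ and $x_j+ce_l$ for $l\in[d]$, all scaled by $c_\phi/(\Xi+1)$. By homogeneity, finite differences give each $\nabla_xf_W(x_j)$ to within

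$$\eta_2=\frac{2\sqrt d\,(\Xi+1)\,\eta_1}{c_\phi c}.$$

Choose $\eta_1$ so that $\eta_2=c\mu\zeta_1/(100k\Xi)$.

Consecutive gradients agree unless some unit $i$ is crossed. In that case they differ by $u_i=\chi_iv_iw_i$, where $\chi_i=-\operatorname{sign}(w_i\cdot x_0)$. Thresholding the estimated differences at norm $\mu/4$ finds each $u_i$ to within $2\eta_2$.

On the crossing arc, $u_i\cdot(x_{j+1}-x_j)$ has sign $v_i$ and magnitude at least $c\mu$. This determines $v_i$.

Finally, $\nabla_xf_W(x_0)=-\sum_{i:\chi_i=-1}u_i$. The matrix with rows $u_i$ has smallest singular value at least $\mu/2$. So least squares on the estimates finds these coefficients to within $12k\eta_2/\mu<1/2$. Rounding gives $\chi$, and we obtain $W$ to within $2\sqrt k\,\eta_2\le\zeta_1$. ∎

### A.5 Proof of Theorem 3.1

In Algorithm 3, take

$$\zeta_0=\min\Big\{\bar\zeta,\frac{\eta_1}{2L}\Big\},\qquad\zeta_\epsilon=\min\Big\{\bar\zeta,\frac{\epsilon}{2HL}\Big\},$$

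and average $\lceil4m\nu^2/(\eta_1^2\delta)\rceil$ samples for each request of Recover. Only the last call to Refine depends on $\epsilon$, so the stated costs hold.

We compare the real run with two thought experiments. Both execute Algorithm 3, but ignore the outputs of Recover and use supplied anchors with the true signs. Let $\xi_h\sim\mathcal U$ be independent.

- **Experiment I:** $W_h=W_h^\circ+\tau G_h$ and $\bar W_h=W_h-\xi_h$.
- **Experiment II:** $\bar W_h=W_h^\circ+\tau G_h$ and $W_h=\bar W_h+\xi_h$.

A run *succeeds* if all anchors are regular and all calls to Refine and Recover attain their stated accuracy.

**Experiment II fails with probability at most $6H\delta$.** There are three sources of failure.

*Irregular anchors.* Markov's inequality gives $\Pr(\|\bar W_h\|>\bar B)\le\delta$. Since $k\le d$, each row has a Gaussian component of variance $\tau^2$ normal to the other rows. Its distance to their span is thus below $\sqrt k\mu$ with probability at most $\sqrt k\mu/\tau=\delta/k$. The smallest of these distances is at most $\sqrt k\,s_k(\bar W_h)$. So irregular anchors cost $2H\delta$ in total.

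*Refine.* Given regular anchors, Proposition A.3 applies to each of the $H$ calls. In case (a), $\mathcal X$ is empty. In case (b), the states probed at level $h$ are generated from anchors of earlier levels, and so are independent of $\bar W_h$. Each is exceptional with probability at most $|\mathcal A|k\rho/\tau\le\gamma\delta/H$. By Markov's inequality and a union bound over levels, $\mathcal X$ has probability at most $\delta$ after averaging over the anchors. So these calls cost $2H\delta$ in total.

*Recover.* Regularity gives $s_k(W_h)\ge\mu/2$ and $\|W_h\|\le\bar B+1$. If the preceding call to Refine succeeded, the answers have bias at most $L\zeta_0\le\eta_1/2$. By Chebyshev's inequality, all sampling errors are at most $\eta_1/2$ except with probability $\delta$. With Lemma A.4, these calls cost $2H\delta$ in total.

**Experiment I fails with probability at most $7H\delta$.** The two experiments generate the run from $(W,\xi)$ in the same way. Given $\xi$, their laws of $W$ are Gaussians with covariance $\tau^2I$ whose means differ by $\xi$. Their total variation distance is at most $\sqrt H\rho/(4\tau)\le H\delta$.

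**The real run fails with probability at most $8H\delta=t$.** Couple it with Experiment I, using the same $W$ and proceeding from $h=H$ down to $1$. Relabeling the units of an anchor does not change the law of the functions computed, so we may align the labels.

Suppose the anchors above level $h$ agree. Then the two runs can share all randomness up to the computation of $W_h'$. In Experiment I, $\xi_h$ is independent of $W$ and of everything computed so far. If Recover succeeded, (2) shows that $W_h'-\xi_h'$ and $W_h-\xi_h$ can be coupled to agree except with probability $D\zeta_1/\rho=\delta$. Summing over levels adds $H\delta$.

On success, $\|f_{\hat W_h}\circ\phi-Q_h^*\|_\infty\le L\zeta_\epsilon\le\epsilon/(2H)$. The greedy policy $\pi$ then satisfies $V_h^*(s)-Q_h^*(s,\pi_h(s))\le\epsilon/H$ for all $h$ and $s$. Summing along a trajectory and taking expectations shows that $\pi$ is $\epsilon$-optimal. ∎

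### A.6 Proof of Corollary 3.2

Let $W^\circ$ be uniform on the cube, and take $\tau=t^2\ell/(2HD)$. The laws of $W^\circ$ and $W^\circ+\tau G$ are within total variation distance $\mathbb E\|\tau G\|_1/\ell\le t^2/2$. Apply Theorem 3.1 with failure probability $t^2/2$, conditionally on $W^\circ$. For uniform weights, the algorithm then fails with probability at most $t^2$. Markov's inequality completes the proof. ∎

## B Omitted Proofs in Section 4

For the simulator model, it suffices to replace Lemmas A.1 and A.4. Declare every feature safe and no state exceptional. Let $\psi(x)=\nabla_Wf_{\bar W}(x)$ and $\mathrm{Move}(x,\Gamma)=x$. With $C=(2p/c_\phi)^p$, take

$$L=p^2(\bar B+1)^p,\qquad N=(2d)^p,\qquad\omega=\frac{\mu^p}{3\sqrt k\,\bar BC}.$$

**Properties (P1) and (P3).** On $\Theta$, the value, gradient and Hessian of $W\mapsto f_W(x)$ are bounded by $L$, the Hessian in operator norm. Hence $\|\nabla_Wf_W(x)-\psi(x)\|\le L\rho\le L\gamma$, which gives (P1). If $x$ is greedy for $W$ at $s$, then $V_\cdot(s)-f_\cdot(x)$ has a minimum at $W$. So $\nabla V_W(s)=\nabla_Wf_W(x)$ whenever the left side exists, which gives (P3).

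**Property (P2).** Take the base points $x_{j,S}=(c_\phi/p)\sum_{l\in S}e_{j_l}$ for $j\in[d]^p$ and $S\subseteq[p]$. For a symmetric tensor $\mathsf T$ of order $p$, polarization gives

$$\mathsf T_j=\frac{(p/c_\phi)^p}{p!}\sum_S(-1)^{p-|S|}\langle\mathsf T,x_{j,S}^{\otimes p}\rangle,\qquad\text{so}\qquad\|\mathsf T\|^2\le C^2\sum_{j,S}\langle\mathsf T,x_{j,S}^{\otimes p}\rangle^2.\tag{8}$$

Let $\mathsf T$ be the derivative of $\sum_iv_iw_i^{\otimes p}$ at $\bar W$ in direction $\Delta$, so that $\langle\mathsf T,x^{\otimes p}\rangle=\langle\psi(x),\Delta\rangle$. Put $y=\bar W^+e_i$, which has norm at most $1/\mu$. Since $p\ge3$,

$$\mathsf T(y,\dots,y)=p\,v_i\,\Delta_i\cdot y,\qquad\mathsf T(y,\dots,y,\cdot)=v_i\big(\Delta_i+(p-1)(\Delta_i\cdot y)\bar w_i\big).$$

Thus $\|\Delta_i\|\le2\bar B\mu^{-p}\|\mathsf T\|$ for every $i$. Together with (8), this proves (P2).

**Recovery.** We use [BCMV14, Theorem 2.3]. It concerns a tensor $\sum_ia_i\otimes b_i\otimes c_i$ with the following properties:

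- the matrices $(a_i)$ and $(b_i)$ have condition number at most $\kappa$;
- the normalized $c_i$ are pairwise at least $1/\kappa$ apart, up to sign;
- all factors have bounded norm.

Given the entries to an accuracy inverse polynomial in these bounds, the dimensions and $1/\varepsilon$, a polynomial-time algorithm returns every rank-one term to within $\varepsilon$. Repeating it and selecting an output close to a majority of the outputs reduces its failure probability to $\delta$.

By (8), approximate values at the base points give the entries of $\sum_iv_iw_i^{\otimes p}$. Apply the theorem with $a_i=b_i=w_i$ and $c_i=v_iw_i^{\otimes(p-2)}$. Its hypotheses hold under the assumptions of Lemma A.4, because the sine of the angle between two rows is at least $1/\kappa$, and tensor powers do not decrease this sine.

The top singular vector of a flattened rank-one term gives $\pm w_i/\|w_i\|$. Evaluating the term at this vector gives $\|w_i\|^p$ and the sign. These operations are polynomially stable because $\|w_i\|\ge\mu/2$. Relabeling now also includes $(v_i,w_i)\mapsto((-1)^pv_i,-w_i)$, which preserves both the network and $\mathcal U$. Sections A.2, A.3 and A.5 therefore apply.

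**Online RL.** To sample a base point at level $h$, follow a fixed policy until that level, and then select an action with the required feature. Since Move is the identity, Probe returns the feature of an action available at the current state. The rest of the episode therefore supplies the successive probes. The queried pairs are still chosen without using rewards, and (1) holds at every pair. The proofs used nothing else about the simulator. This proves Theorem 4.1. ∎

## C Omitted Constructions and Proofs in Section 5

**Weights.** Fix a unit vector $e$. By random choice, there are $M=2^{\Omega(d)}$ unit vectors $u_1,\dots,u_M\perp e$ with $|u_i\cdot u_j|\le1/128$ for $i\ne j$.

For any $x\in\mathbb B$, fewer than $128$ indices satisfy $|u_j\cdot x|>1/8$. Indeed, if $m\ge1$ indices do, then summing these vectors with suitable signs gives $m/8<\sqrt{m+m^2/128}$.

Put $c_h=2^{1-h}$. Instance $j$ has output sign $+1$ and weights $w_h^j=e+c_hu_j$.

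**MDP construction.** The actions are $[M]$. The state space is the disjoint union of $\mathbb B$ and $[1/4,3/4]^M$. Set $\phi(x,a)=x$ for $x\in\mathbb B$, and $\phi(q,a)=q_au_a$ for $q\in[1/4,3/4]^M$. Then $X=\mathbb B$. Near-orthogonality gives $V_h^*(q)=c_hq_j$ in instance $j$.

Write $g_{h,a}(x)=\sigma(w_h^a\cdot x)-\sigma(e\cdot x)$, so that $|g_{h,a}(x)|\le c_h|u_a\cdot x|$. At a level $h<H$, a pair with feature $x$ moves to the state $q$ with

$$q_a=\tfrac12+\operatorname{clip}_{[-1/4,\,1/4]}\big(g_{h,a}(x)/c_{h+1}\big).$$

These kernels do not depend on $j$. The mean rewards are given by (1), and are observed exactly for $h<H$. At level $H$, the simulator reports $\sigma(e\cdot x)$ plus an unbiased rounding of $r_H-\sigma(e\cdot x)$ to a neighboring integer. The initial state is $q=(1/2,\dots,1/2)$.

**Proof of Theorem 5.1.** Define a reference simulator that reports $\sigma(e\cdot x)-c_{h+1}/2$ for $h<H$, and $\sigma(e\cdot x)$ at level $H$.

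If $h<H$ and $|u_j\cdot x|\le1/8$, then coordinate $j$ is not clipped, and (1) shows that instance $j$ gives the reference answer. At level $H$, it gives the reference answer except with probability $|g_{H,j}(x)|\le2^{1-H}$.

Let $j$ be uniform, and couple a run of $n$ calls on instance $j$ with a run on the reference simulator. The reference run is independent of $j$. So the two runs differ with probability at most $n(128/M+2^{1-H})$.

At the initial state, action $j$ has optimal value $1/2$, and every other action has optimal value at most $1/256$. A $1/4$-optimal policy must therefore choose $j$. Success with probability $1/2$ requires

$$\frac12\le\frac1M+n\Big(\frac{128}M+2^{1-H}\Big),$$

which gives $n\ge2^{\Omega(\min(d,H))}$. ∎
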